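# Maximum Weight Subgraphs Embeddable in Any Fixed Surface: A Polynomial Algorithm for Graphs of Bounded Genus

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that, for every fixed closed surface Σ and every fixed g, a maximum weight subgraph embeddable in Σ can be found in polynomial time in graphs of Euler genus at most g. The surface may be orientable or not, and nodes, edges or both may be deleted. Consequently, for such graphs all facets of the polytope of Σ-embeddable subgraphs can be separated in polynomial time. The proof rests on a theorem comparing two embeddings of a connected graph, with no assumption of 3-connectivity or large face-width. The degree of the polynomial depends on g and Σ, and its dependence on g cannot be removed unless FPT = W[1].

**keywords:** graphs on surfaces, planar subgraph polytope, polyhedral combinatorics

## 1 Introduction

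A network that cannot be laid out without crossings is usually drawn by keeping a heavy subgraph that can, and then adding the rest. In the plane this leads to the NP-hard maximum weight planar subgraph problem, which arises in graph drawing and facility layout. If the layout may use a few overpasses, each carrying many edges, then the plane is replaced by a surface of higher genus.

Jünger and Mutzel [13] attacked the planar problem by branch-and-cut. Hicks [12] found further facets, and stronger models appear in [3, 4]. Hicks's facets are supported on graphs that become planar when at most two edges are deleted, and so have Euler genus at most four. He asked about separating facets with larger coefficients, and about other independence systems. This suggests the question studied here. If the input has small genus, can one optimize over the whole polytope, and can one do so for *every* target surface?

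Earlier work on such deletion problems includes bounds on planarizing sets of embedded graphs [7] and approximation algorithms [14]. For an arbitrary target surface there are exact algorithms whose running time is exponential in the number of deleted nodes [15, 22]. That number is unbounded here. Exact polynomial algorithms on a fixed surface are known for cut graphs [9], minimum cuts [2, 10] and multicuts with few terminals [6]; see [5] for lower bounds. In those problems feasibility can be read from the given embedding. Here the surviving subgraph may be embedded in a completely different way. Moreover, the Hanani–Tutte criterion, which makes planarity a linear condition, does not extend to all surfaces [11].

We answer the question affirmatively for every target surface, for both node and edge deletion. The main tool is a relative of Whitney's theorem on unique embeddings. A connected graph embedded in one surface, if it embeds in a second at all, can be embedded there so that each old facial walk is cut into a bounded number of pieces. The closest results we know concern planar graphs on other surfaces [20] and embeddings of large face-width [25].

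We also use several known ideas: genus as the rank of an intersection form [18], shortest paths in homology covers [10], the separator recursion of [24], and dynamic programming over a list of candidates in the spirit of [1].

Section 2 gives definitions and states the main theorem. Section 3 compares two embeddings, and Section 4 describes the algorithm. Sections 5 and 6 contain complexity results and conclusions. For undefined terms, see Mohar and Thomassen [21].

## 2 Preliminaries and the Embeddable Subgraph Polytope

Surfaces are closed and connected unless stated otherwise. Graphs have no loops. The *elements* of a graph are its nodes and edges, and deleting a node also removes its edges at no further cost. Our main result is the following.

**Theorem 1** *Fix a surface Σ and an integer g. Given a graph G of Euler genus at most g with nonnegative rational weights on its elements, one can find in polynomial time a minimum weight set D of elements such that G − D embeds in Σ.*

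Let P_Σ(G) be the convex hull of the incidence vectors of edge sets that embed in Σ. For the sphere this is the planar subgraph polytope. Large weights forbid the deletion of chosen elements, so Theorem 1 optimizes over P_Σ(G), and also over the analogous polytope of induced subgraphs. The equivalence of optimization and separation [26] gives the following.

**Corollary 1** *For fixed Σ and g, both polytopes have polynomial time separation algorithms on graphs of Euler genus at most g.*

From now on g ≥ 1 bounds the Euler genus of Σ as well. *Bounded* means bounded by a function of g. All linear algebra is over GF(2).

Name the two sides of each edge 0 and 1. A *flag* is an edge together with one end and one side. A *scheme* Π of a graph H specifies at each node a cyclic order of the flags, up to reversal, in which the two flags of each edge are consecutive. The remaining consecutive pairs are the *corners*.

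Taking a disc for each node and a band for each edge gives a surface with boundary. We say that Π *fits* Σ if this band surface embeds in Σ. Thus H embeds in Σ exactly when some scheme fits. *Turning over* an edge exchanges the names of its sides, which does not affect fitting.

For connected H, capping the boundary circles by discs, called *faces*, gives a surface Σ_Π. Let Z(H) be the cycle space, and let θ_Π be the intersection form of the band surface on Z(H).

**Lemma 1** *Π fits Σ if and only if some linear map Z(H) → H₁(Σ) carries θ_Π to the intersection form of Σ. In particular, adding an edge between different components preserves embeddability in Σ.*

**Proof:** Necessity is clear. For sufficiency, let Σ′ be the connected sum of the surfaces of the components of H. Since Z(H) maps onto H₁(Σ′), we obtain a form-preserving map H₁(Σ′) → H₁(Σ). It is injective because the forms are nondegenerate.

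Hence the Euler genus of Σ′ is at most that of Σ. A surface is orientable exactly when its form is alternating. So Σ′ is orientable if Σ is, and the two are homeomorphic if their genera agree. In every case Σ′ is a connected summand of Σ, so the band surface embeds in Σ.

Finally, an edge between different components changes neither Z(H) nor the form. □

Given a second scheme Π′ of H, call a corner of Π *broken* if it is not a corner of Π′. Unless stated otherwise, corners and faces are those of Π. For a corner c, let ∂c be the sum of the edges of its two flags, and extend ∂ linearly. Every even subset of the edges δ(v) at a node v equals ∂A for some set A of corners at v.

**Lemma 2** *For each node v there is a symmetric matrix b_v, indexed by the corners at v and with zero row sums, such that the following hold.*

*(i) If C, C′ ∈ Z(H), C ∩ δ(v) = ∂A_v and C′ ∩ δ(v) = ∂A′_v, then*

θ_Π(C, C′) + θ_Π′(C, C′) = ∑_v ∑_{c ∈ A_v, c′ ∈ A′_v} b_v(c, c′).

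*(ii) The row of c is zero if and only if c is unbroken.*

*(iii) Turning over an edge e in Π′ changes exactly one off-diagonal pair of entries at each end of degree at least two, namely that of the two corners beside e. No other off-diagonal entry changes.*

**Proof:** On the disc of v, mark a midpoint between the two flags of each edge. For even C, C′ ⊆ δ(v), pair up the 0-flags of C by chords, and do the same for the midpoints of C′. Let ℓ_v(C, C′) be the parity of the number of crossings between the two systems. This does not depend on the pairings, it is bilinear, and θ_Π = ∑ ℓ_v.

Define ℓ′_v from Π′ in the same way. In either scheme, exchanging C and C′ changes the value by |C ∩ C′|. So β_v = ℓ_v + ℓ′_v is symmetric. Put b_v(c, c′) = β_v(∂c, ∂c′). This gives (i), and the row sums vanish because ∑ ∂c = 0.

When evaluating β_v(∂c, C′), we may use the two flags of c in place of the 0-flags, since this changes ℓ_v and ℓ′_v equally. In Π the chord joining these flags separates no midpoints. So the row of c vanishes exactly when the chord separates no midpoints in Π′, that is, when c is a corner of Π′. This proves (ii).

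Turning over e moves its 0-flag past its midpoint. This changes ℓ′_v(C, C′) exactly when e ∈ C ∩ C′, which proves (iii). □

Call a pair of distinct corners with b_v(c, c′) = 1 a *tie* between their faces. Since row sums vanish, a corner is broken exactly when it belongs to a tie.

We will twice use the following *insertion rule*. Suppose that a sequence of new edge ends is inserted in a corner c of Π. Insert the same sequence in Π′ next to one flag of c, in the same order starting from that flag. At most one of the corners into which c is divided is then broken, and none is if c was unbroken. No other corner is affected.

The last lemma of this section is standard; compare [21, Section 4.2]. Curves s₁, …, s_t are *parallel* if consecutive ones bound open digons, or open annuli, that are disjoint from one another and from the curves.

**Lemma 3** *In a surface of Euler genus at most g, consider either internally disjoint simple arcs with the same ends, noncontractible if the ends coincide, or disjoint noncontractible simple closed curves. If there are sufficiently many in terms of g and t, then t of them are parallel.*

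**Proof:** In the first case, no complementary region is a disc with one side. Euler's formula then shows that the regions other than digons have O(g) sides in total. In the second case no region is a disc, at most g curves are one-sided, and at most g regions are Möbius bands. So the regions other than annuli have O(g) sides in total. In both cases the digons or annuli line up in O(g) sequences, one of which is long. □

## 3 Comparing Two Embeddings

The *cells* of Π are its nodes, edges and faces. The *incidence graph* B(Π) is the graph of the barycentric subdivision, drawn in Σ_Π with a point for each cell. The *radial graph* R is its subgraph on the nodes and faces, and has one edge for each corner.

**Theorem 2** *For every g there are numbers k and k₁, k₂, … with the following property. Let H be connected, let Π be a scheme of H, and suppose that H embeds in Σ, where Σ_Π and Σ have Euler genus at most g. Then some scheme Π′ that fits Σ satisfies the following.*

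*(a) Every face has at most k broken corners.*

*(b) For every t and every set N of k_t faces, each with at least two broken corners, there is a set S of at most eight cells such that every component of B(Π) − S misses at least t members of N.*

The rest of this section proves the theorem. If Σ_Π is the sphere we take Π′ = Π, so assume that it is not.

Call a cycle of R *essential* if it is noncontractible and has length two or four. We first prove (a) and the following statement, from which (b) will be deduced.

*(b′) Every set N of faces with at least two broken corners, if large enough in terms of g and t, contains distinct faces f₁, …, f_t for which there are distinct cells x₁, …, x_t such that x_i lies on an essential cycle and is equal or adjacent to f_i in R.*

### 3.1 Reduced schemes

Call Π *reduced* if R has no contractible 2-cycle, and the disc bounded by any contractible 4-cycle contains just one edge of H. Such a 4-cycle is said to *surround* that edge. We show by induction on the number of edges that it suffices to prove (a) and (b′) for reduced schemes.

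Suppose that a 2-cycle bounds a disc. Delete the part of H inside the disc and apply induction. Then put the disc back by the insertion rule.

Suppose next that there is no such 2-cycle, but a 4-cycle f, u, f′, v bounds a disc containing several edges. As f ≠ f′, the disc contains a u–v path. Replace its contents by one edge uv, which preserves embeddability in Σ. Apply induction, and draw the disc in the band of that edge with the sides matching.

In both cases the resulting scheme fits Σ, no old face gains broken corners, and the new faces have none. The smaller radial graph may be regarded as a subgraph of the larger, in the same surface. Hence (a) and (b′) persist.

So let Π be reduced. Choose Π′ fitting Σ with the fewest broken corners and, subject to this, the fewest ties. We note one consequence.

(∗) *If two ties between distinct faces f and f′ lie at different nodes, then their four corners form an essential cycle.*

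Otherwise the cycle surrounds an edge, and turning it over removes both ties without creating any.

Define a symmetric matrix on the faces by ω(f, f′) = θ_Π′(∂f, ∂f′), where ∂f ∈ Z(H) is the boundary of f. Its row sums vanish. By Lemma 1 its rank is at most g, so it has at most 2^g different rows. Since θ_Π vanishes on face boundaries, Lemma 2(i) shows that for f ≠ f′ the entry ω(f, f′) is the parity of the number of ties between f and f′.

Finally, call a node *pinched* if it lies on a 2-cycle of R.

### 3.2 Broken corners of one face

We need a way to improve Π′.

**Lemma 4** *Let Δ ⊂ Σ_Π be a closed disc whose boundary meets H exactly in nodes u₁, …, u_p, in this order, with p ≥ 2. Suppose that H ∩ Δ contains a tree with leaves u₁, …, u_p, which Π′ places in the same cyclic order up to reversal. Then at most 2p corners inside Δ are broken.*

**Proof:** Draw H in Σ according to Π′. A thin neighborhood of the tree, tapering at the leaves, is a disc that meets the part of H outside Δ only in u₁, …, u_p. Erase the part inside Δ, and copy Δ into this disc.

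Now no corner inside Δ is broken. Unbroken corners outside Δ remain unbroken, because at each u_i the copy takes the place of an erased edge. Only the at most 2p corners on the boundary of Δ can become broken. The claim follows from the choice of Π′. □

For p ≤ 3 the condition on the order is automatic.

**Proof of (a):** Fix a face f. We find a short curve starting at each broken corner of f, and then apply Lemma 4 between parallel curves.

*Step 1: Short curves.* We define a bounded set X of faces other than f. For each different row of ω with a 1 in column f, put in X one other column in which that row has a 1.

Also take a maximal family of disjoint 2-cycles that avoid f and whose nodes are adjacent to f in R, and put their faces in X. This family is bounded by Lemma 3. Indeed, if five members were parallel, f would lie both between the first and third and between the third and fifth.

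We claim that every broken corner c of f starts either an essential cycle, or a path in R of length two or four from f to X. Let v be the node of c.

Suppose that v is pinched. Either f has a second corner at v, or maximality of the family shows that v is adjacent to X. In both cases the claim holds.

Otherwise, take a tie from c to a face f′, which differs from f. If there is another tie between f and f′, it lies at another node, and (∗) applies. If there is none, then ω(f′, f) = 1, so ω(f′, x) = 1 for some x ∈ X. Then x equals f′ or shares a node with it. This proves the claim.

*Step 2: A strip.* Suppose that f has very many broken corners. Since there is no contractible 2-cycle, Lemma 3 bounds the number of its corners at any one node. So we may keep many of the curves with distinct first nodes and the same final cell.

By the sunflower lemma [8], we may assume that any two of these curves share the same set of cells, the *core*, and that their first nodes are not in it. Follow each curve from f until it next meets the core. By the pigeonhole principle and Lemma 3, we obtain parallel arcs s₁, …, s_{3m} from f to one cell y, possibly f itself. Here m ≥ 11 is as large as we wish. The arcs all have the same one of the forms

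- f, v_i, y, where y is a face;
- f, v_i, f_i, y, where y is a node;
- f, v_i, f_i, w_i, y, where y is a face.

Each arc starts with a broken corner. A *transversal* is a simple curve from f to y in the strip between s₁ and s_{3m} that meets H only in nodes. Every transversal meets H. Otherwise y = f, and the face f would contain a noncontractible curve.

Let Δ₁ be the closed strip between s₁ and s_m, and let Δ₂ be that between s_{2m+1} and s_{3m}. When y = f, we round off a strip inside f before treating it as a disc.

*Case 1: Each of Δ₁ and Δ₂ has a transversal meeting H in just one node.* If y is a node, these transversals give a contractible 2-cycle, which is impossible. Otherwise they contain distinct nodes u₁ and u₂. The disc between them contains a u₁–u₂ path, because every transversal meets H. It also contains at least m broken corners, contrary to Lemma 4.

*Case 2: One of the strips, say Δ₁, has no such transversal.* Then the arcs have the second or third form. By the planar form of Menger's theorem, H ∩ Δ₁ contains disjoint paths P and Q. Here P runs through v₁, …, v_m, and Q is the single node y or runs through w₁, …, w_m. Since f_i ≠ f_{i+1}, there is a P–Q path between s_i and s_{i+1}. Call it a *rung*.

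If y is a node, then P and the rung for i = 2 form a tree with leaves v₁, v_m and y. As Δ₁ contains at least m − 2 broken corners, this contradicts Lemma 4.

Otherwise take the rungs with i even and i ≤ m − 2. They are disjoint, avoid the four ends of P and Q, and occur in the same order along both paths. Draw H in Σ according to Π′, and contract P and Q. For large m, Lemma 3 gives six parallel rungs, bounding five digons.

Undo the contraction. Each end of P or Q is a leaf of the graph formed by P, Q and these six rungs, so it lies on at most one of the five regions. Hence one region is a disc bounded just by two rungs and the subpaths of P and Q between them, with no end on its boundary.

Consider the tree formed by P, Q and the earlier of these two rungs. Following the side of the rung that faces the disc leads to v_m along P and to w_m along Q. So Π′ orders the leaves as v₁, v_m, w_m, w₁, just as the boundary of Δ₁ does. Again m − 2 > 8 contradicts Lemma 4. □

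### 3.3 Separating the broken faces

**Proof of (b′):** Take a maximal system of pairs (f_i, x_i) of the required kind, and suppose that it has fewer than t members. We bound |N|.

Discard the faces f_i, and let U be the set of those x_i that are nodes. No remaining face lies on an essential cycle or is adjacent to a pinched node outside U. In particular, each has at most one corner at any node.

At most two remaining faces contain any two given nodes. Indeed, three would form a theta graph in R whose three cycles each surround an edge, making Σ_Π a sphere.

Choose at most g faces whose rows form a basis for the row space of ω. Discard them, and add to U the at most gk nodes of their broken corners. Then discard the at most |U|² faces that contain two nodes of U.

Let f be a remaining face. It has a broken corner c at a node v ∉ U, and v is not pinched. If c is tied to a corner of a face f′, then (∗) shows that this is the only tie between f and f′. Hence

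ω(f, f′) = 1 for every face f′ tied to c. (1)

So the column of f is nonzero, and it has a 1 in a basis row. Therefore f also has a broken corner at some node u ∈ U.

If N is large enough, there is a set N′ of 2k + 2 remaining faces with the same node u and the same row of ω. Fix f ∈ N′, with c and v as above. Let cc′ be any tie, with c′ in the face f′. By (1), every member of N′ other than f′ has a tie with f′. The face f′ has at most k broken corners, and each node other than u lies on at most two members of N′. Thus f′ has a broken corner at u.

The corners c and c′, together with the broken corners of f and f′ at u, form a 4-cycle through f. It is not essential, so it surrounds an edge. Turning this edge over removes the tie cc′ and changes only one other pair, whose corners were both broken.

Do this for every tie containing c. Then c becomes unbroken and no new corner is broken, contrary to the choice of Π′. □

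**Proof of (b):** We no longer assume that Π is reduced. Apply (b′) with a large parameter, and apply the sunflower lemma to essential cycles through the cells x_i. Discard those x_i in the core. If the core is nonempty, replace each cycle by its arc through x_i between consecutive core cells, and keep many arcs with the same ends.

By Lemma 3 we obtain, after renumbering, parallel curves s₁, …, s_{2t+2} with x_i on s_i. Let S consist of the cells of s₁ and s_{t+2}. Every component of B(Π) − S lies inside or outside the strip between these two curves. The faces f₂, …, f_{t+1} lie inside it or in S. The faces f_{t+3}, …, f_{2t+2} lie outside it or in S. This proves (b), and with it Theorem 2. □

## 4 The Algorithm

By Lemma 1 we may make G connected by adding bridges. We may also assume that G has an edge. Compute a scheme Π of G of Euler genus at most g [19].

Scale the weights to integers. If there are M elements, replace the weight w of the i-th by 2^{M+1}w + 2^i. Now all weights are positive and distinct sets have distinct weights. Let D be the unique optimal set, which is also optimal for the original weights, and let H = G − D.

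### 4.1 The regions of an optimal solution

A *region* is a component of Σ_Π ∖ H, regarded as a set of cells of G. Let D_r be the part of D in the region r.

Add to H the deleted nodes and a minimal set of edges of G that makes it connected. The resulting graph H⁺ embeds in Σ by Lemma 1. The added edges are bridges, so each region contains exactly one component of Σ_Π ∖ H⁺. Call the region *exceptional* if that component is not a disc. By Euler's formula, the exceptional regions contain at most g facial walks of H⁺ in total.

Apply Theorem 2 to H⁺ with the scheme inherited from Π. Extend the resulting scheme to a scheme Π′ of G by the insertion rule. This extension need not fit Σ, but its restriction to H does. Each region contains at most gk broken corners. Let T be the set of faces of G that contain a broken corner.

Choose Z₁, Z₂, … ∈ Z(G) whose classes form a basis of H₁(Σ_Π). Every C ∈ Z(G) can be written as

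C = ∑_f π_f ∂f + ∑_i y_i Z_i.

A *link* is an edge of B(Π) joining a face to an element. There is one for each corner and one for each side of an edge. Give each link ℓ a label μ_ℓ ∈ GF(2)^g as follows.

- At an edge e, one link has label 0, and the other has i-th coordinate 1 exactly when e ∈ Z_i.
- At a node v, choose sets A_i of corners with ∂A_i = Z_i ∩ δ(v). The i-th coordinate records membership in A_i.

For a link ℓ at the face f, put p_ℓ = π_f + μ_ℓ · y. The two values at an edge e differ exactly when e ∈ C. The corners at v with p_ℓ = 1 have boundary C ∩ δ(v). Thus C avoids an element exactly when p_ℓ is constant on the links at that element.

For a set A of elements, an *A-walk* is a walk along links, from a face f to a face f′, whose elements all lie in A. Its label λ is the sum of the labels of its links, and its *equation* is π_f + π_f′ = λ · y. Then C lies in G − A exactly when (π, y) satisfies the equations of all A-walks.

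**Lemma 5** *Suppose that the equations of the D′-walks imply the equation of every D-walk that is closed or joins two faces of T. Then G − D′ embeds in Σ.*

**Proof:** Choose a root face in each region, in T if possible. Let (π, y) represent a member of Z(G − D′). Define π* to agree with π at the roots, and extend it along D-walks using their equations. The closed walks show that π* is well defined, and the other walks in the hypothesis show that π* = π on T.

The pair (π*, y) depends linearly on (π, y) and represents a member of Z(H). Now θ_Π depends only on the coordinates y. By Lemma 2(i) and (ii), θ_Π′ therefore depends only on y and on the values of π on T. Choosing representatives linearly, we obtain a linear map Z(G − D′) → Z(H) that preserves θ_Π′. Lemma 1 completes the proof. □

For any cells a, a′ and label λ, compute a walk along links from a to a′ with label λ, if there is one, that minimizes the weight of its inner elements counted with multiplicity. This is a shortest path problem on pairs consisting of a cell and a label. Let I(a, a′, λ) be its set of inner elements. Let 𝒞 consist of these sets and all single elements. This list is computed in polynomial time without knowledge of D.

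**Lemma 6** *There is a bounded number q such that every D_r is a union of at most q members of 𝒞. Moreover, all but at most g of the regions with D_r ≠ ∅ contain at least two broken corners.*

**Proof:** The links among the faces of r and the elements of D_r form a connected graph. Take a spanning tree of it, and at most g further links whose fundamental cycles span the labels of all its closed walks. Let J consist of these further links and the smallest subtree containing their ends and T ∩ r.

Replacing D_r by the elements of J satisfies the hypothesis of Lemma 5. By optimality, J contains all of D_r.

Cut J at the faces of T, the ends of the further links, and the branch points. This gives a bounded number of paths. Let one of them have ends a, a′, label λ and set of inner elements I, and put I* = I(a, a′, λ).

The set (D ∖ I) ∪ I* also satisfies the hypothesis of Lemma 5, and it weighs no more than D. So it equals D, and I ⊆ I*. Since I* weighs no more than I, we get I = I*. Adding those ends of the paths that are elements proves the first claim.

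Choose at most g regions whose closed walks together span the labels of all closed D-walks. If any other region r has at most one face in T, then D ∖ D_r satisfies the hypothesis of Lemma 5. Hence D_r = ∅. □

Let B_H be obtained from B(Π) by contracting each region to one vertex. Let 𝒩 be the set of regions with D_r ≠ ∅, and put s = g + 8.

**Lemma 7** *There is a bounded K ≥ s such that, for any K members of 𝒩, there is a set S of at most s vertices of B_H for which every component of B_H − S misses at least 2s + 1 of these members.*

**Proof:** All but 2g members of 𝒩 correspond to single faces of H⁺ with at least two broken corners. Apply Theorem 2(b) with t = 2s + 1. Let S consist of the images of its separating cells and the exceptional regions.

Every vertex of B_H outside S arises by contracting a connected set in the incidence graph of H⁺. So each component of B_H − S lifts to a connected set that avoids the separating cells, and the conclusion carries over. □

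### 4.2 Assembling the regions

We use two theorems of Robertson and Seymour. Embeddability in Σ is characterized by finitely many excluded minors [23]. For a graph with boundedly many root nodes, the set of its rooted minors of bounded size, called its folio, can be computed in polynomial time [24].

Choose the size bound large enough for the excluded minors, and call the folio the *type* of the rooted graph. There are boundedly many types. If two graphs of the same type are glued along their roots to the same graph, then both results embed in Σ or neither does.

An *obstacle* is a single cell, or a union of at most q members of 𝒞 together with the faces incident with its elements and the edges incident with its nodes. There are polynomially many obstacles. By Lemma 6, every vertex of B_H is one.

Fix an order of the cells. A *piece* is specified by families Z ⊆ Z′ of at most 2K obstacles, a component Q of B(Π) − ⋃Z, and a cell a. Its *body* is the union of those components of Q − ⋃Z′ whose first cell is not later than a.

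The *roots* X of the piece are the nodes that occur as single cells in Z′, and the ends of the edges that so occur. Let A be the set of elements of the body outside X. Discard the piece if some edge of A has an end outside A ∪ X. Otherwise A ∪ X forms a graph G_A, and the *type* of a set Y ⊆ A is the type of G_A − Y rooted at X. There are polynomially many pieces.

The algorithm proceeds as follows.

1. Let ℒ₀ consist of all unions of at most Kq members of 𝒞, including the empty set.
2. For i = 1, …, M, form all unions of two members of ℒ_{i−1}. For each piece and each type, keep the lightest such union that lies in A and has that type, if any. These sets and the members of ℒ₀ form ℒ_i.
3. Return the lightest Y ∈ ℒ_M for which G − Y embeds in Σ.

All the lists have the same polynomial size bound, so the running time is polynomial.

**Proof of Theorem 1:** It remains to show that D ∈ ℒ_M. Call a piece *true* if the members of Z′ are vertices of B_H.

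In a true piece X ∩ D = ∅, and every edge of A has its ends in A ∪ X. Any other edge at a node of A lies in a region in Z′, so it is removed by D ∖ A. Thus, for Y ⊆ A, the graph G − ((D ∖ A) ∪ Y) is obtained by gluing G_A − Y along X to a graph that does not depend on Y. By optimality, D ∩ A is the lightest subset of A of its type.

Call a set *found* if it belongs to ℒ_i whenever i is at least its cardinality. Members of ℒ₀ are found. The preceding paragraph gives the following rule.

(∗∗) *If the part of D in the body of a true piece is a disjoint union of two found sets, then it is found.*

Let Q be a connected set of vertices of B_H whose neighborhood Z has at most K members. We prove by induction on |Q| that the part of D in Q is found. The theorem follows by taking all of B_H.

If Q ∩ 𝒩 is empty, there is nothing to prove. Otherwise we find a set S of at most K vertices such that every component of Q − S meeting 𝒩 is smaller than Q and has at most K neighbors.

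*Case 1: |Z| < K.* Let S be any one vertex of Q.

*Case 2: |Z| = K, and fewer than K vertices separate Z from Q ∩ 𝒩 in B_H[Q ∪ Z].* Let S be such a separator. A component of Q − S meeting 𝒩 has all its neighbors in S. It has fewer than K neighbors, and so differs from Q.

*Case 3: Neither case applies.* By Menger's theorem there are K disjoint paths from Z to Q ∩ 𝒩. Apply Lemma 7 to their ends in 𝒩 to obtain S. At most s of the paths meet S. Hence each component of B_H − S contains at most (K − 2s − 1) + s members of Z. Every component of Q − S therefore has at most K − 1 neighbors, and so differs from Q.

By induction, the part of D in each component of Q − S is found. Put Z′ = Z ∪ (S ∩ Q), and add these components one at a time in the order of their first cells. Each partial union is the body of a true piece. By (∗∗), the part of D in Q − S is found.

The part of D in S ∩ Q belongs to ℒ₀ by Lemma 6. Since Q is itself the body of a true piece, one more application of (∗∗) completes the induction. □

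## 5 Complexity Results

We first note that the layout may also have a fixed number of defects.

**Corollary 2** *For fixed Σ, g, a and c, Theorem 1 remains true if G − D need only be drawable in Σ with at most c crossings after a further set of at most a nodes is removed.*

**Proof:** Guess the further nodes and remove them. Guess the pairs of edges that cross and the order of the crossings along each edge. Replace each crossing by a new node, which raises the Euler genus by at most 2c in total. Forbid the deletion of the new nodes, the parts of the crossed edges, and their ends. Apply Theorem 1 to each of these polynomially many instances and take the best solution. □

The next theorem shows two limits. The exponent must depend on g, and the result does not extend to every minor-closed class that contains the planar graphs.

**Theorem 3** *(i) For every fixed Σ, optimization over P_Σ(G) is W[1]-hard when parameterized by the Euler genus of G.*

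*(ii) On projective planar graphs, it is NP-hard to find a minimum weight set of nodes whose deletion excludes the disjoint union of K₅ and K₃ as a minor.*

**Proof:** For (i), we use the theorem of Marx [17] that finding a minimum edge set separating p terminals from one another in a planar graph G₀ is W[1]-hard with parameter p. Identify the terminals with p pairwise nonadjacent nodes of a planar triangulation F. Add a disjoint triangulation F′ of Σ, and give the edges of F and F′ prohibitively large weights. The resulting graph has Euler genus O(p).

Euler genus is additive over components. So deleting D ⊆ E(G₀) leaves a graph embeddable in Σ exactly when (G₀ − D) ∪ F is planar.

If G₀ − D connects two terminals, then this graph contains F together with a path between two nonadjacent nodes of F, and it is not planar. Otherwise each component of G₀ − D meets F in at most one node, and the graph is planar.

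For (ii), take the disjoint union of a planar graph G₀ and a K₅ with prohibitively large node weights. A set of nodes of G₀ is feasible exactly when it meets all cycles of G₀. Finding a smallest such set is NP-hard in planar graphs [16]. □

## 6 Conclusions

On graphs of bounded Euler genus, optimization and separation are polynomial for the subgraphs and the induced subgraphs embeddable in any fixed surface. This covers every facet, whatever the size of its coefficients.

The exponent obtained is large, and we make no claim that the algorithm is practical. It also does not list the facets. Natural next questions are whether the exponent can be made linear in g, and whether P_Σ(G) has an extended formulation of polynomial size for every fixed Σ and g. In view of Theorem 3(ii), it would also be interesting to determine which other minor-closed classes can replace the graphs embeddable in Σ.
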